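\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{Local Group Suppression Is Stable and Scalable on Bounded-Degree Overlays with Link Turnover for Files with Many Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A peer-to-peer network whose peers leave upon completing their downloads can become unstable because one piece turns rare. The known remedies have been analyzed for peers that sample the whole population at every contact, whereas a BitTorrent peer sees and serves a bounded set of neighbors. Bilgen and Wagner proposed running their group suppression rule on these neighborhoods and supported the proposal by simulation. We analyze it on an overlay with a degree limit of at least four, whose links open at rates that are uniform up to constant factors and close at rates between two positive constants. Unchoking may depend on the entire history, provided that each eligible neighbor is served at a rate between those constants. A peer with fewer than four neighbors suppresses by default. With local rarest-first selection and a number of pieces above a threshold independent of the arrival rate, we prove that the network is stable at every arrival rate and that its mean population grows at most linearly as that rate increases. For any number of pieces greater than one and any piece selection rule, we prove stability if the seed spends an arbitrarily small positive rate on giving random pieces to newcomers. Without suppression, the population diverges at all sufficiently large arrival rates.
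\end{abstract}

\begin{IEEEkeywords}
peer-to-peer, BitTorrent, overlay, stability, scalability, group suppression, missing piece, rarest first.
\end{IEEEkeywords}

\section{Introduction}
A peer-to-peer (p2p) network distributes a file by splitting it into pieces that the downloaders pass among themselves. Every new peer brings upload capacity, so one hopes that a single \emph{seed}, which holds the whole file, can support any demand. There are two levels to this hope. The network is \emph{stable} if its population does not drift off to infinity. It is \emph{scalable} if the mean population is at most proportional to the arrival rate, so that the mean download time stays bounded as demand grows.

Hajek and Zhu \cite{HZ} showed that even stability can fail when the peers are \emph{non-persistent}, that is, when they leave as soon as they have the file. In their model each contact is uniform over the population. If peers arrive faster than the seed uploads, almost all of them end up in \emph{the one club}, whose members lack the same single piece. A peer that obtains this piece is quickly completed by the club and leaves before it has spread the piece far. This is \emph{the missing piece syndrome}.

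Several protocols avoid the syndrome. O\u{g}uz \textit{et al.} \cite{OAN} proved stability of a decentralized protocol in which downloaders sometimes decline useful pieces. Reddyvari \textit{et al.} \cite{RPS} and Khan \textit{et al.} \cite{KMS} proved stability and scalability of protocols that restrict the most common pieces, using network-wide piece counts. Bilgen and Wagner \cite{BW} argued that the decision belongs with the uploader, since a downloader has every reason to accept its last piece. Under their \emph{group suppression protocol}, the members of the largest group of peers with identical pieces serve only peers that hold more pieces than they do. They proved stability for two pieces when the largest group is known to all.

All of these theorems assume uniform random contacts. BitTorrent \cite{Cohen} works differently. A tracker gives each peer a bounded set of neighbors, links last through many transfers, rarity is judged within the neighborhood, and bandwidth is allotted according to past reciprocation. Bilgen and Wagner therefore also simulated a BitTorrent-like protocol. It exhibited the syndrome, and the syndrome disappeared when each peer ran the group suppression test on its own neighborhood. This practical form of their proposal was left without a proof.

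We provide one for a continuous-time overlay in which every link is eventually replaced. Our Main Theorem says that local group suppression with local rarest-first selection is stable and scalable once the file has enough pieces. The threshold depends on the degree limit and on the bounds for the link and upload rates, but not on the arrival rate. No peer needs global information, lingers after completion, or declines a piece, and the seed serves only its own neighbors. To our knowledge, this is the first such guarantee for non-persistent peers on an overlay of bounded degree. Unlike the bounds in \cite{RPS,KMS}, ours is not explicit in the number of pieces. Two further theorems treat files with few pieces and show that the same overlay is unstable at large arrival rates when nobody suppresses.

Section \ref{sec:model} contains the model, the theorems and a sketch of the main proof. Section \ref{sec:local} develops local estimates on the overlay. Sections \ref{sec:greet} and \ref{sec:unstable} prove the two further theorems, and Section \ref{sec:conclusion} concludes. The Main Theorem is proved in the Appendix.

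\subsection{Other Related Work}
Norros \textit{et al.} \cite{NRE} found the instability independently for two pieces, and Mendes \textit{et al.} \cite{Mendes} observed it in experiments with BitTorrent. Massouli\'e and Vojnovi\'c \cite{MV} studied peers that each arrive with a piece. Zhu and Hajek \cite{ZH} determined the stability region under random contacts when peers may arrive with pieces or stay after completion. Seeds that favor the most deprived or the newest peers are considered in \cite{Silva,BW}.

Our instability proof follows the outline of \cite{HZ}, with different estimates. The proof of the Main Theorem uses drift over state-dependent time intervals \cite{MT} and exponential drift bounds \cite{Hajek82}. Following the logarithm of a rare type's abundance is a familiar device in population dynamics \cite{Hofbauer}.

\section{Problem Setup, Local Group Suppression and Main Theorem}\label{sec:model}
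The file has $k\ge2$ pieces, and the seed never leaves. Peers arrive as a Poisson process of rate $\lambda$, with no pieces and no links. A peer leaves, together with its links, as soon as it has all $k$ pieces. A \emph{node} is a peer or the seed, and $N(t)$ is the number of peers. The \emph{profile} of a node is its set of pieces. A \emph{group} consists of all peers with a given profile.

Fix an integer $D\ge4$ and constants $0<\gamma\le\Gamma$. The nodes form an undirected graph that evolves as follows.
\begin{itemize}
\item Two nonadjacent nodes that each have fewer than $D$ neighbors become linked at a rate in $[\gamma/N(t),\Gamma/N(t)]$. No other links are opened.
\item Each link is closed at a rate in $[\gamma,\Gamma]$.
\item If $u$ holds a piece that its neighbor $v$ lacks, and $u$ does not refuse $v$, then $u$ uploads one such piece to $v$ at a rate in $[\gamma,\Gamma]$. Uploads are instantaneous.
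\end{itemize}
Within these bounds, the rates and the choice of piece may be arbitrary functions of the past. Formally, the transitions are obtained by thinning independent Poisson clocks that are independent of the arrivals. The lower bound on upload rates idealizes optimistic unchoking. The remaining bandwidth may be assigned by tit-for-tat or by any other rule, and it may differ among peers. Each node downloads and uploads at total rates of at most $M=D\Gamma$. We write $U_s$ for any upper bound on the seed's total upload rate over its links.

Under \emph{local rarest first}, $v$ takes a useful piece of $u$ that is held by the fewest neighbors of $v$, with ties broken uniformly at random.

Under \emph{local group suppression}, a peer examines its own profile and those of its neighbors. It regards itself as a member of the largest club if its own profile is strictly the most frequent among these. It also does so by default if it has fewer than four neighbors. Such a peer refuses every neighbor that does not hold more pieces than it does. There are no other refusals, and the seed refuses nobody. Apart from the default for very small neighborhoods, this is the rule that \cite{BW} gives to incomplete peers.

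We call the network \emph{stable} if, from every initial state, the expected time until no peers remain is finite. When the rates and piece choices depend only on the current graph and profiles, this makes the empty state positive recurrent.

\head{Main Theorem:} For every $(D,\gamma,\Gamma)$ there is a $k_0$ with the following property. For every $k\ge k_0$ and $\lambda_0>0$ there are $b,B>0$, depending only on $(D,\gamma,\Gamma,k,\lambda_0)$, such that under local group suppression and local rarest first, for every $\lambda\ge\lambda_0$, the network is stable and
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}\frac1t\,\E\int_0^t\exp\Big(b\sqrt{N(s)/\lambda}\Big)\,ds\le B
\end{equation}
from every initial state.

\medskip
Since $\lambda_0$ is arbitrary, stability holds at every arrival rate. By \eqref{eq:main}, the long-run mean population is at most $2B\lambda/b^2$. In the Markov case, Little's law then bounds the stationary mean sojourn time by $2B/b^2$, and the stationary probability that $N\ge x\lambda$ is at most $Be^{-b\sqrt x}$. The latter bound limits population spikes of the kind reported in \cite{BW}.

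For the other two theorems we allow the seed one more action. It \emph{greets at rate} $g\in[0,\lambda]$ if each peer, independently with probability $g/\lambda$, receives one uniformly random piece upon arrival. The Main Theorem concerns $g=0$.

\head{Theorem 2:} Under local group suppression, the network is stable for every $k\ge2$, every piece selection rule, every $\lambda>0$ and every $g\in(0,\lambda]$.

\head{Theorem 3:} Suppose that no node ever refuses. There is a constant $C_0=C_0(D,\gamma,\Gamma,k)$ such that, for every piece selection rule and initial state, $N(t)\to\infty$ almost surely if $\lambda>U_s+C_0g$. In particular, without greeting this happens whenever $\lambda>U_s$.

\head{Sketch of the proof of the Main Theorem:}
Suppose that all but a small fraction $y$ of the peers are in the one club. Most club members then see a local majority and refuse to upload, so a holder of the missing piece downloads only at a rate of order $y$. It also meets peers outside the club at a rate of order $y$. The race between its completion and its reproduction is thus decided by constants, which the unchoking rule may set unfavorably.

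We win the race by following copies of the missing piece that reach peers which cannot finish soon. These are peers that still lack many pieces, or peers that lack a piece which is scarce outside the club. If neither kind is common, the peers outside the club are nearly complete and have diverse profiles, so they make quick progress by serving one another.

The potential function records both outcomes. Let $h,\theta,H,\beta,\beta',L_0$ be constants and introduce the following notation:
\begin{itemize}
\item $L=N/\lambda$ and $n=1+\lfloor H\sqrt{\lambda N}\rfloor$.
\item $W_i\ge1$ is the number of nodes that hold piece $i$.
\item $\Phi=\sum_v(\min(d_v,h)+d_v/k)$, where $d_v$ is the number of pieces that peer $v$ lacks.
\item $\Pi\in[0,1]$ is the average fraction of the file held by the $2n$ peers with the fewest pieces. The list of peers is padded with complete copies when necessary.
\item $X=(N+1-\min_iW_i)/\lambda$ is the number of peers lacking the rarest piece, divided by $\lambda$.
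\end{itemize}
We take $V=V_1+V_2+V_3+V_4$, where
\begin{equation}\label{eq:V}
V_1=\sum_{i=1}^k\log\frac{N+\lambda+1}{W_i},\qquad
V_2=\frac\theta H\sqrt{\frac\Phi\lambda},\qquad
V_3=\beta\Pi,\qquad
V_4=\beta'(L_0+1-X)^+.
\end{equation}
The first term falls when a rare piece multiplies, and the second when peers make progress. The third falls when newcomers replenish the supply of peers outside the club. The fourth covers the period in which a piece is already rare but the population is still moderate. The Appendix shows that, when $V$ is large, it decreases in expectation over a suitable time interval, uniformly in $\lambda\ge\lambda_0$.

\section{Local Estimates on the Overlay}\label{sec:local}
Every estimate below holds conditionally on the history up to a stopping time, which we relabel as time $0$. In this section the constants $C$, $C_1\ge1$ and $c_0,c_1\in(0,1]$ depend only on $(D,\gamma,\Gamma)$. It is essential that they do not depend on $k$. The estimates hold for any $g$, because newcomers have no links.

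We use two elementary facts. First,
\begin{equation}\label{eq:reverse}
0\le Z\le m,\quad \E Z\ge pm\quad\Longrightarrow\quad \Prob(Z\ge pm/2)\ge p/2.
\end{equation}
Second, suppose that certain transitions have total rate at most $r$, and let $\Prob'$ be the law obtained by disabling them during $[0,t_0]$. The likelihood ratio on paths that avoid them is at least $e^{-rt_0}$. Hence, for every event $E$,
\begin{equation}\label{eq:disable}
\Prob(E,\ \text{none of these transitions occurs in }[0,t_0])\ge e^{-rt_0}\Prob'(E).
\end{equation}

\head{Lemma 1:} Suppose $N=N(0)\ge\lambda$, and let $\mathcal H$ be a group with at least $\max(\alpha N,10)$ members. Let $\mathcal P$ be a set of ordered pairs $(u,v)$, all with the same $u$ or all with the same $v$, in which $u$ holds a piece that $v$ lacks. If suppression is in use, assume $u\notin\mathcal H$. With probability at least $c_0\alpha^4|\mathcal P|/N$, there is a pair in $\mathcal P$ such that $u$ uploads to $v$ by time $1$, neither has downloaded earlier, and the neighbors of $v$ at that moment are exactly $u$ and one peer with the profile of $\mathcal H$.

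\begin{IEEEproof}
With probability at least $1/2$ there are at most $2N$ arrivals by time $1$. Condition on such an arrival sequence. Fix a pair $(u,v)$ and distinct $w_1,\dots,w_4\in\mathcal H\setminus\{u,v\}$, and divide $[0,1]$ into seven equal parts. We require the following:
\begin{itemize}
\item In the first part, all existing links at these six nodes disappear.
\item In the next five parts, the links $uv,uw_1,uw_2,uw_3,vw_4$ open, one in each part.
\item In the last part, $u$ uploads to $v$.
\end{itemize}
Until that upload, we forbid all other downloads and new links at the six nodes, and the closing of the five prescribed links. The forbidden transitions have total rate at most $6(M+\Gamma)+5\Gamma$.

When they are disabled, the first requirement has probability at least $(1-e^{-\gamma/7})^{6D}$, and each prescribed link opens at a rate of at least $\gamma/(3N)$. In the last part, $u$ has four neighbors and none shares its profile, so it refuses nobody. By \eqref{eq:disable}, the whole event has probability at least $1/(CN^5)$.

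Since the pairs share $u$ or share $v$, the order of the new links determines the pair and the $w_j$. The events are therefore disjoint. There are at least $|\mathcal P|(\alpha N/2)^4$ of them.
\end{IEEEproof}

Let $F$ be the profile of $\mathcal H$. At the upload in Lemma 1, a useful piece is held by one neighbor of $v$ if it lies outside $F$, and by two otherwise. Local rarest first thus selects any given useful piece outside $F$ with probability at least $1/(k-|F|)$.

We will often have a reference population $N$ with $\lambda\le N(t)\le2N$ and $|\mathcal H|\ge N/2\ge10$. The probability in Lemma 1 is then at least
\begin{equation}\label{eq:contact}
c_2|\mathcal P|/N,\qquad c_2=c_0/512.
\end{equation}

In the next two lemmas, $N$ is a positive number and $\sigma$ is a stopping time with $N(t)\ge N/2$ for $t<\sigma$. Both proofs end in the same way. Suppose that we want to exclude a certain kind of download by a peer $v$. Suppose also that, whenever the downloads of $v$ are disabled on an interval $[0,t_0]$, the first such download has expected intensity at most
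\begin{equation}\label{eq:hazard}
C(e^{-\gamma t/2}+\delta)
\end{equation}
at time $t$, where the intensity is set to zero after $\sigma$. Choose a large constant $t_0$ and a small constant $c_1$ so that the integral of \eqref{eq:hazard} from $t_0$ to $c_1/\delta$ is at most $1/2$. By \eqref{eq:disable}, there is no such download up to $(c_1/\delta)\wedge\sigma$ with probability at least $e^{-Mt_0}/2$. We decrease $c_1$ so that it is also below this number.

\head{Lemma 2:} Suppose that at most $\epsilon N$ nodes hold piece $l$ before $\sigma$. A peer $v$ that lacks $l$ at time $0$ still lacks it at time $(c_1/\epsilon)\wedge\sigma$ with probability at least $c_1$.

\begin{IEEEproof}
Consider the simple paths from $v$ whose last node, and no other, holds $l$. Give a path with $j$ links the weight $\omega_j=(2M/\gamma)^j/j!$. Let $f$ be the total weight, set to zero once $v$ obtains $l$ or $\sigma$ occurs. Then $f\le e^{2MD/\gamma}$.

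A path with $j$ links is destroyed at a rate of at least $\gamma j$. A download of $l$ can create a counted path with $j-1$ links only if that path was the initial part of a counted path with $j$ links. Downloads therefore contribute at most $M\omega_{j-1}=\gamma j\omega_j/2$ to the drift for each counted path with $j$ links. New links contribute at most
\[
\sum_{j\ge1}jD^{j-1}\cdot\epsilon N\cdot\frac{2\Gamma}N\cdot\omega_j\le C\epsilon.
\]
No other transition increases $f$. Its drift is thus at most $-\gamma f/2+C\epsilon$, which gives $\E f(t)\le C(e^{-\gamma t/2}+\epsilon)$. This calculation is unaffected by disabling downloads. Since $v$ obtains $l$ at a rate of at most $\Gamma f/\omega_1$, we have \eqref{eq:hazard} with $\delta=\epsilon$.
\end{IEEEproof}

Now let the \emph{club} be the group of peers that lack only piece $1$. Following \cite{HZ}, we call the other peers \emph{young}. An \emph{outsider} is a young peer or the seed. A club member never becomes an outsider, since its next download makes it leave.

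\head{Lemma 3:} Assume local group suppression, and suppose that there are at most $3yN$ outsiders before $\sigma$, where $y\le1$. Let $v$ be young at time $0$.
\begin{itemize}
\item[(a)] The expected number of downloads that $v$ makes while young, up to $T\wedge\sigma$, is at most $C_1(1+yT)$.
\item[(b)] With probability at least $c_1$, $v$ downloads nothing up to $(c_1/y)\wedge\sigma$.
\item[(c)] Suppose that $v$ lacks a piece $l\ne1$, that $y\le\eta$, and that at most $5\eta yN$ outsiders hold $l$ before $\sigma$. With probability at least $c_1$, $v$ still lacks $l$ at time $(c_1/(\eta y))\wedge\sigma$.
\end{itemize}

\begin{IEEEproof}
A club member with at most two outsiders among its neighbors uploads nothing. Indeed, either it has fewer than four neighbors, or its profile occurs at least three times in its test and every other profile at most twice.

We count small subgraphs, setting each count to zero at $\sigma$. Counts involving $v$ are also set to zero when $v$ ceases to be young. Each counted subgraph is destroyed at a rate of at least $\gamma$. None of the following bounds is affected by disabling downloads.

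Let $f_1$ count the paths with one or two links from $v$ to another outsider, and let $Q$ count all such paths between outsiders. Only a new link can increase either count. At most $CyN$ nodes are within distance two of an outsider, and each possible link opens at a rate of at most $2\Gamma/N$. The drifts are therefore at most $-\gamma f_1+Cy$ and $-\gamma Q+Cy^2N$. Since $f_1(0)\le C$ and $Q(0)\le CyN$,
\begin{equation}\label{eq:paths}
\E f_1(t)\le C(e^{-\gamma t}+y),\qquad \E Q(t)\le CyN(e^{-\gamma t}+y).
\end{equation}
Peer $v$ cannot download while $f_1=0$, so its download rate is at most $Mf_1$. Integration gives (a), and \eqref{eq:hazard} gives (b).

For (c), let $f_2$ count the trees with at most three links that contain $v$ and two other marked outsiders, all leaves being among these three nodes. A new link creates such a tree by joining two parts, each of which contains at least one of the three nodes. If the part containing $v$ has a marked outsider, then $f_1\ge1$, and the creation rate is at most $Cyf_1$. Otherwise the second part contains a path counted by $Q$, and the creation rate is at most $CQ/N$. Using \eqref{eq:paths}, we obtain
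\[
\E f_2(t)\le Ce^{-\gamma t}+Cy\int_0^te^{-\gamma(t-s)}(e^{-\gamma s}+y)\,ds\le C(e^{-\gamma t/2}+y^2).
\]

Let $f_3$ count the outsiders adjacent to $v$ that hold $l$, set to zero once $v$ obtains $l$. New links increase it at a rate of at most $C\eta y$. It can also increase when a young neighbor $x$ of $v$ downloads $l$. If the uploader is an outsider $x'$, then the path $v,x,x'$ is counted by $f_2$. If the uploader is a club member $u$, then $u$ has at least three outsiders as neighbors. One of them, $x'$, differs from $v$ and $x$, and the path $v,x,u,x'$ is counted by $f_2$. The drift of $f_3$ is thus at most $-\gamma f_3+C\eta y+Cf_2$, and
\[
\E f_3(t)\le C(e^{-\gamma t/2}+\eta y).
\]
Finally, $v$ can obtain $l$ from an outsider only if $f_3\ge1$, and from a club member only if $f_2\ge1$. This gives \eqref{eq:hazard} with $\delta=\eta y$.
\end{IEEEproof}

The last lemma converts estimates for a single holder into estimates for the logarithm of the number of holders. It needs no independence among holders. Fix a piece $i$, a horizon $T$ and a stopping time $\sigma$, and put
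\[
\tau=\sigma\wedge T,\qquad \Lambda_i=\max_{t\le\tau}\log\frac{W_i(0)}{W_i(t)},\qquad \bar\Lambda(p)=\frac2p\log\frac4p.
\]

\head{Lemma 4:} (a) Suppose that, from every stopping time $t\le\tau$, each holder of $i$ has conditional probability at least $p$ of being present at $\tau$, or of uploading $i$ during $(t,\tau]$ to a peer that is present at $\tau$. Then $\Prob(\Lambda_i>j\log(4/p))\le(1-p/2)^j$ for all integers $j\ge0$. In particular, $\E\Lambda_i\le\bar\Lambda(p)$.

(b) Let $T=(G+2)\ell$ for positive integers $G$ and $\ell$, and designate the peers with certain profiles as \emph{sheltered}. Suppose that, from every stopping time $t\le\tau$, each of the following has conditional probability at least $p$:
\begin{itemize}
\item[(i)] A given holder uploads $i$ to a sheltered peer during $(t,(t+\ell)\wedge\tau]$, or else $\tau\le t+\ell$ and the holder is present at $\tau$.
\item[(ii)] A peer that received $i$ at time $t$ while sheltered is present at $\tau$.
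\end{itemize}
Then (a) applies with $p^2$. Moreover, with probability at least $p^4/2$, either $\sigma\le T$ or $W_i(T)\ge(p^4G/2)W_i(0)$.

\begin{IEEEproof}
(a) A peer receives $i$ only once, so different holders have different recipients. By \eqref{eq:reverse}, with probability at least $p/2$ the count stays at or above $pW_i(t)/2$ throughout $[t,\tau]$. If it falls below this level, restart the argument at that moment. The count is then at least $pW_i(t)/4$, because it moves in unit steps and is never zero. A loss exceeding $j\log(4/p)$ requires $j$ successive failures.

(b) The first assertion follows by combining (i) and (ii). For the second, fix an initial holder and $j\in\{1,\dots,G\}$, and consider four steps:
\begin{enumerate}
\item The holder uploads $i$ to a sheltered peer by time $\ell$.
\item Its first such recipient is present at time $j\ell$.
\item That recipient uploads $i$ to a sheltered peer during $(j\ell,(j+1)\ell]$.
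\item The first recipient in step 3 is present at $T$.
\end{enumerate}
By successive conditioning, with probability at least $p^4$ either all four steps succeed or $\sigma\le T$. The $GW_i(0)$ choices of holder and $j$ lead to distinct final recipients. Apply \eqref{eq:reverse} to the number of choices for which this event occurs.
\end{IEEEproof}

\section{Group Suppression with a Seed That Greets Newcomers}\label{sec:greet}
\begin{IEEEproof}[Proof of Theorem 2]
Choose an even integer $T$ with $c_1c_2gT>24k^2\lambda$, and let $\epsilon=c_1/(3T)$. Let $S$ be the number of uploads over links during $[0,T]$. We claim that $\E S\ge2k\lambda T$ whenever $N=N(0)$ is sufficiently large, uniformly over states and histories.

Suppose first that no group has $(1-\epsilon)N$ members. The two largest groups then each have at least $\epsilon2^{-k}N$ members, and one of them holds a piece that the other lacks. Take the latter as $\mathcal H$. By Lemma 1,
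\begin{equation}\label{eq:diverse}
\text{each member of $\mathcal H$ downloads by time $1$ with probability at least }c_0(\epsilon2^{-k})^5.
\end{equation}
Thus $\E S$ grows at least linearly in $N$, and the claim holds.

Suppose instead that a group with profile $F$ has at least $(1-\epsilon)N$ members, and assume that $\E S<2k\lambda T$. Let $\sigma$ be the time at which the number of arrivals plus uploads over links reaches $\epsilon N$. Markov's inequality gives $\Prob(\sigma\le T)=O(1/N)$. Before $\sigma$, at most $3\epsilon N$ nodes are outside the group.

Consider the peers that are greeted during $[0,T/2]$ with a piece outside $F$. Their number is Poisson with mean at least $gT/(2k)$. Each one that arrives before $\sigma$ is present at $T\wedge\sigma$ with probability at least $c_1$. This follows from Lemma 3(b) if $|F|=k-1$. Otherwise it follows from Lemma 2, applied to a second piece outside $F$.

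At each integer time $j\in[T/2,T)$, the expected number of these peers that are present, on the event $\sigma>j$, is therefore at least $c_1gT/(2k)-o(1)$. By \eqref{eq:contact}, each uploads during $(j,j+1]$ with probability at least $c_2/2$. Hence
\[
\E S\ge\frac{c_1c_2gT^2}{8k}-o(1)>2k\lambda T
\]
for large $N$, a contradiction. This proves the claim.

The total number of pieces lacked by the peers thus has drift at most $-k\lambda T$ over each period of length $T$ that starts with a large population. Its drift over any other period is at most $k\lambda T$.

From a bounded population, the network empties within one time unit with probability bounded away from zero. For this it suffices that all links close and that the seed then completes the peers one by one, with no other transitions. The expected number of periods with a bounded population before the network empties is therefore finite. Summing the drift inequalities shows that the expected number of the remaining periods is finite too.
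\end{IEEEproof}

\section{The Missing Piece Syndrome on the Overlay}\label{sec:unstable}
\begin{IEEEproof}[Proof of Theorem 3]
We take $C_0=1+2MC_2$, with $C_2$ defined below, and put $4\delta=\lambda-U_s-C_0g$. Start with $N_0$ club members, no young peers and no links. Let $Y(t)$ count the young peers, let $\nu(t)=N_0/2+\delta t$, and set
\[
\sigma=\inf\{t:N(t)<\nu(t)\text{ or }Y(t)>N(t)/2\}.
\]
We show that $\Prob(\sigma=\infty)\to1$ as $N_0\to\infty$. Constants in $O(\cdot)$ may depend on $\lambda$ and $g$, but not on $N_0$.

Before $\sigma$, every club member is useful to every young peer. By Lemma 1, a young peer downloads within one time unit with probability at least $c_0/32$. The probability that it remains young for $r$ more time units before $\sigma$ is therefore at most $C'e^{-c'r}$, where $c',C'>0$ depend only on $(D,\gamma,\Gamma,k)$.

For integers $0\le r\le m$, let $Y_{m,r}$ count the arrivals in $(m-r,m-r+1]$ that are young at some time in $[m,m+1]\cap[0,\sigma]$. Its mean is $O(e^{-c'r})$, and it is dominated by a Poisson variable of mean $\lambda$. Thus
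\[
\E Y_{m,r}^2\le(\E Y_{m,r})^{1/2}(\E Y_{m,r}^3)^{1/2}=O(e^{-c'r/2}).
\]
By Minkowski's inequality, $Y_m=\sum_rY_{m,r}$ has a bounded second moment. Since $\sum_m\nu(m)^{-2}\to0$, with probability tending to one we have
\begin{equation}\label{eq:young}
Y_m\le\nu(m)/2\quad\text{for all }m.
\end{equation}

Let $I(t)$ be the total time spent by peers holding piece $1$ during $[0,t\wedge\sigma]$. A peer that obtains piece $1$ over a link and stays must use a link that was opened between two outsiders. Each such link accounts for at most one such peer. These links open at a rate of at most $\Gamma(Y(t)+1)^2/\nu(t)$, and each holder stays for a bounded expected time before $\sigma$. Their contribution to $I(t)$ therefore has mean $O(\log(2+t))$.

All other holders were greeted. Let $Y'_{m,r}$ count the greeted peers among those counted by $Y_{m,r}$. Given the history at time $m-r$, its mean is at most $gC''e^{-c'r}$, with $C''$ independent of $\lambda$ and $g$. Put $C_2=\sum_rC''e^{-c'r}$. For fixed $r$, the variables $Y'_{m,r}$, centered by these conditional means, are uncorrelated when their indices $m$ differ by more than $r$. Their sum over $m\le t$ has $L^2$ norm $O(\sqrt{(r+1)(t+1)}\,e^{-c'r/4})$. Summing over $r$, the greeted peers contribute at most $C_2g(t+1)$ to $I(t)$, plus an error with second moment $O(t+1)$.

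Apply Markov's and Chebyshev's inequalities at the times $2^j$, $j\ge0$, and use the monotonicity of $I$. With probability tending to one,
\[
MI(t)\le(2MC_2g+\delta)t+N_0/16\quad\text{for all }t.
\]
Up to $\sigma$, the number of uploads of piece $1$ over links has compensator at most $U_st+MI(t)$. By a time change and the strong law for the Poisson process, with probability tending to one this number is at most $(U_s+2MC_2g+2\delta)t+N_0/4$ for all $t\le\sigma$. Likewise, the number of ungreeted arrivals is at least $(\lambda-g-\delta)t-N_0/8$ for all $t$. At least $5N_0/8+\delta t$ peers then lack piece $1$ at each $t\le\sigma$. Together with \eqref{eq:young}, this forces $\sigma=\infty$.

Fix $N_0$ for which this has probability at least $1/2$. From any bounded population, a starting state of the above kind, for some missing piece, is reached with probability bounded away from zero. To reach it, let the network empty, let $N_0$ ungreeted peers arrive, let the seed give $k-1$ pieces to one of them, let that peer give them to all the others, and close all links. Hence the conditional probability of $N(t)\to\infty$ is bounded away from zero whenever the population is below a given level. By L\'evy's zero-one law, the event $\liminf_tN(t)<\infty$ has probability zero.
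\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
On an overlay with link turnover, no unchoking or piece selection rule that serves every interested neighbor within our rate bounds prevents divergence at large arrival rates. A refusal rule computed from a peer's own neighborhood does prevent it. With rarest-first selection and enough pieces, the rule needs no special help from the seed and keeps the mean population at most proportional to the arrival rate. For files with few pieces, an arbitrarily small greeting rate is enough for stability.

Our constants $k_0$ and $B$ are very large, and we do not claim that they describe practical networks. We have not determined whether greeting can be dropped for small $k$, or whether the mean sojourn time is linear in $k$. The proofs also require every link, busy or idle, to close at a positive rate. Overlays whose links last until an endpoint leaves remain open.

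\begin{thebibliography}{99}
\bibitem{HZ} B. Hajek and J. Zhu, ``The missing piece syndrome in peer-to-peer communication,'' \emph{Stochastic Systems}, vol. 1, 2011. arXiv:1002.3493.
\bibitem{OAN} B. O\u{g}uz, V. Anantharam, and I. Norros, ``Stable, scalable, decentralized P2P file sharing with non-altruistic peers,'' arXiv:1107.3166, 2011.
\bibitem{RPS} V. Reddyvari, P. Parag, and S. Shakkottai, ``Mode-suppression: A simple, stable and scalable chunk-sharing algorithm for P2P networks,'' arXiv:1904.04191, 2019.
\bibitem{KMS} N. Khan, M. Moharrami, and V. Subramanian, ``Rarest-first with probabilistic-mode-suppression,'' arXiv:2211.00213, 2022.
\bibitem{BW} O. Bilgen and A. B. Wagner, ``A new stable peer-to-peer protocol with non-persistent peers,'' arXiv:1708.09087, 2017.
\bibitem{Cohen} B. Cohen, ``Incentives build robustness in BitTorrent,'' in \emph{Workshop on Economics of Peer-to-Peer Systems}, 2003.
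\bibitem{NRE} I. Norros, H. Reittu, and T. Eirola, ``On the stability of two-chunk file-sharing systems,'' \emph{Queueing Systems}, 2011. arXiv:0910.5577.
\bibitem{Mendes} D. X. Mendes, E. de Souza e Silva, D. Menasch\'e, R. Le\~ao, and D. Towsley, ``An experimental reality check on the scaling laws of swarming systems,'' in \emph{Proc. IEEE INFOCOM}, 2017.
\bibitem{MV} L. Massouli\'e and M. Vojnovi\'c, ``Coupon replication systems,'' in \emph{Proc. ACM SIGMETRICS}, 2005.
\bibitem{ZH} J. Zhu and B. Hajek, ``Stability of a peer-to-peer communication system,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012. arXiv:1110.2753.
\bibitem{Silva} E. de Souza e Silva, R. Le\~ao, D. Menasch\'e, and D. Towsley, ``On the scalability of P2P swarming systems,'' arXiv:1405.6228, 2014.
\bibitem{MT} S. P. Meyn and R. L. Tweedie, ``State-dependent criteria for convergence of Markov chains,'' \emph{Ann. Appl. Probab.}, vol. 4, 1994.
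\bibitem{Hajek82} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol. 14, 1982.
\bibitem{Hofbauer} J. Hofbauer, ``A general cooperation theorem for hypercycles,'' \emph{Monatsh. Math.}, vol. 91, 1981.
\end{thebibliography}

\section*{Appendix}
We prove the Main Theorem. The first constants depend only on $(D,\gamma,\Gamma)$. Let $p(\rho)=c_1^2c_2\rho/4$, and let $G(p)$ be a positive integer with
\begin{equation}\label{eq:G}
(p^4/4)\log(p^4G(p)/2)\ge\bar\Lambda(p^2)+6.
\end{equation}
Define, in this order,
\begin{gather*}
p_1=p(1/2),\quad G_1=G(p_1),\quad \eta=\frac1{G_1+10},\quad p_2=p(\eta/4),\quad G_2=G(p_2),\\
K=G_1+G_2+2,\quad \zeta=\frac\eta{4K},\quad q_1=1-e^{-c_1c_2\eta/32},\quad \pi_*=\frac{\min(p_2^4,q_1)}4.
\end{gather*}
Then choose an even integer $h$, followed by $\theta,H,\beta$ and $k_0$, so that
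\begin{align}
4C_1(1+K)/h&\le\pi_*/2,\label{eq:h}\\
\pi_*\theta q_1\eta/(32\sqrt{h+1})&\ge\bar\Lambda(p_2^2)+6,\label{eq:theta}\\
K/H^2&\le\min\{1/(\theta(h+1)),\ \eta\pi_*/2\},\label{eq:H}\\
\beta c_1/(128H^2)&\ge\bar\Lambda(c_1)+6,\label{eq:beta}\\
k_0&\ge2\beta C_1(2+K).\label{eq:k}
\end{align}

Now fix $k\ge k_0$ and $\lambda_0$. Let $p_3=\min(c_1,c_2/(2k))$, and choose an integer $G_3$ with
\begin{equation}\label{eq:G3}
(p_3^4/4)\log(p_3^4G_3/2)\ge k\bar\Lambda(p_3^2)+\beta+6.
\end{equation}
Next take $\epsilon$ sufficiently small, and put $q_0=c_0(\epsilon2^{-k})^5$ and $\kappa=q_0\epsilon2^{-k-1}$. Finally take $L_0$, then $\beta'$, then $V_0$ sufficiently large. Each requirement placed on these constants below involves only constants chosen earlier, and none involves $\lambda$. When $L\ge L_0$, we may assume that $n$ is as large as needed and that
\[
n/2\le H\sqrt{\lambda N}\le n\le\epsilon N.
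\]

\head{Epochs.} Divide time into consecutive epochs. Quantities without a time argument refer to the start of the current epoch, which we call time $0$. The epoch ends at $\tau=\sigma\wedge T$. Write $\Delta$ for the change over the epoch and $a$ for its number of arrivals.

If $V<V_0$ or $L<L_0$, we take $T=1$ and $\sigma=\infty$. Otherwise $T$ depends on the case, and $\sigma$ is the first of several \emph{stops}. Two stops are always included: a \emph{bad} stop when the number of arrivals reaches $\eta n$, and a \emph{good} stop when the number of downloads reaches $\kappa N$. Hence $N/2\le N(t)\le2N$ during the epoch, and a group that starts with $(1-\epsilon)N$ members keeps at least $N/2$.

The horizon will be $1$ in Case 1, $G_3+2$ in Case 2, and at most $KN/n$ in Case 3. In all three cases $\lambda T\le Kn/H^2$ if $L_0$ is large. By \eqref{eq:H} and Markov's inequality, the arrival stop has probability at most $\pi_*/2$. In Cases 1 and 2 its probability tends to zero as $L_0\to\infty$.

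Our goal is to show that, whenever $V\ge V_0$,
\begin{equation}\label{eq:goal}
\Delta V\le\xi,\qquad \E\xi\le-1,\qquad \E e^{s_0|\xi|}\le C_3
\end{equation}
for some random variable $\xi$. The positive constants $s_0$ and $C_3$ must not depend on the history or on $\lambda\ge\lambda_0$.

\head{The term $V_4$.} Every peer lacks some piece, so $X\ge L/k$. If $L\ge4k(L_0+1)$, it follows that $V_4(\tau)=0$.

Otherwise $V_2+V_3+V_4$ and $T$ are bounded by constants. The assumption $V\ge V_0$ then forces $\min_iW_i\le\delta\lambda$, where $\delta\to0$ as $V_0\to\infty$. In particular, $\lambda\ge1$. Let $m$ count the uploads of an initially rarest piece during the epoch. Each holder uploads at a rate of at most $M$, so $\E m\le\delta\lambda e^{MT}$. Also
\begin{equation}\label{eq:X}
X(\tau)\ge X+(a-m)/\lambda.
\end{equation}
We take $V_0$ so large that $\beta'\E m/\lambda\le1$. For either range of $L$ we then have $\E(\Delta V_4)^+\le1$.

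\head{Case 0:} $L<L_0$.

Each holder stays for one time unit with probability at least $e^{-M}$, so Lemma 4(a) applies to every piece. Moreover,
\begin{equation}\label{eq:crude}
\Delta(V_1+V_2+V_3)\le\frac{ka}\lambda+\sum_i\Lambda_i+\frac\theta H\sqrt{\frac{(h+1)a}\lambda}+\beta.
\end{equation}
The right side has a uniform exponential moment, and its mean is bounded independently of $\beta'$. Since $X<L_0$, \eqref{eq:X} gives $\Delta V_4\le\beta'(m/\lambda-\min(a/\lambda,1))$. For $\lambda\ge1$ we have $\E\min(a/\lambda,1)\ge1/2$. Thus $\E\Delta V_4\le1-\beta'/2$. As $V_4$ is bounded, \eqref{eq:goal} follows for large $\beta'$.

\head{Common estimates for $L\ge L_0$.} Call a group \emph{dominant} if it has at least $(1-\epsilon)N$ members at time $0$. Let $\mathcal I$ be the set of pieces that it lacks, or the set of all pieces if there is no dominant group. Over the epoch, the population grows by a factor of at most $1+2\epsilon$. The count of a piece outside $\mathcal I$ starts above $N/2$ and falls by at most $\epsilon N+1$. For small $\epsilon$, therefore,
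\begin{equation}\label{eq:dV1}
\Delta V_1\le1+\sum_{i\in\mathcal I}\Lambda_i.
\end{equation}
If the epoch ends with $W_i(\tau)\ge rW_i$ for some $i\in\mathcal I$, we may subtract $\log r$ from this bound.

Call a peer \emph{ripe} if it lacks at most $h$ pieces. An arrival raises $\Phi$ by at most $h+1$. Every download lowers it by at least $1/k$, and a download by a ripe peer lowers it by at least $1$. Let $J$ be the total decrease caused by downloads. Concavity and $N\le\Phi\le(h+1)N$ give
\begin{equation}\label{eq:dV2}
\Delta V_2\le\frac{\theta(h+1)a}n-\frac{\theta J}{2n\sqrt{h+1}}.
\end{equation}
The first term is bounded, and its mean is at most $1$ by \eqref{eq:H}. Trivially $\Delta V_3\le\beta$, and we will improve this in Case 3.

Each good stop guarantees a negative term in these bounds, whose size we call its \emph{reward}. The stop at $\kappa N$ downloads has reward at least $\theta\kappa\sqrt{L_0}/(4kH\sqrt{h+1})$. For large $L_0$ this exceeds every reward needed below. If $R$ is a constant no larger than the reward of any good stop, then
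\begin{equation}\label{eq:template}
\Delta V\le\sum_{i\in\mathcal I}\Lambda_i+Z-R\,\mathbf 1\{\text{the epoch ends at a good stop}\},
\end{equation}
where $Z\ge0$ is uniformly bounded and $\E Z\le\beta+5$. In each case Lemma 4 will give the $\Lambda_i$ uniform geometric tails. To obtain \eqref{eq:goal}, it then suffices to make the mean of the right side at most $-1$.

\head{Case 1:} $L\ge L_0$ and there is no dominant group.

Take $T=1$. Lemma 4(a) applies with $p=e^{-M}$. By \eqref{eq:diverse} and \eqref{eq:reverse}, at least $\kappa N$ downloads occur by time $1$ with probability at least $q_0/2$. For large $L_0$, the good stop thus has probability at least $q_0/4$ and an arbitrarily large reward. This proves \eqref{eq:goal}.

\head{Case 2:} $L\ge L_0$ and the dominant group lacks at least two pieces.

Take $\ell=1$ and $T=G_3+2$. Fix one $i\in\mathcal I$, and add a good stop when $W_i$ has grown by the factor $p_3^4G_3/2$. Let the sheltered peers be those with the dominant profile.

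Lemma 4(b) applies with $p_3$ to every $j\in\mathcal I$. Indeed, by \eqref{eq:contact} and local rarest first, a holder of $j$ uploads it to a sheltered peer within one time unit with probability at least $c_2/(2k)$. This gives (i). The recipient still lacks another piece of $\mathcal I$, which at most $3\epsilon N$ nodes hold before $\sigma$. Lemma 2 gives (ii), provided that $3\epsilon T\le c_1$.

It follows that $\sigma\le T$ with probability at least $p_3^4/2$. For large $L_0$, a good stop has probability at least $p_3^4/4$. Now \eqref{eq:G3} yields \eqref{eq:goal}.

\head{Case 3:} $L\ge L_0$ and the dominant group lacks exactly one piece, say piece $1$.

Let $Y$ be the number of young peers, and put
\[
y=\max(Y,n)/N\le\epsilon,\qquad \ell=\lfloor c_1/y\rfloor\ge c_1/(2y).
\]
There are at most $3yN$ outsiders before $\sigma$, so Lemma 3 applies. Every subcase has $T\le K\ell$, and hence $yT\le K$. When $T=\ell$, Lemma 3(b) and Lemma 4(a) give $\E\Lambda_1\le\bar\Lambda(c_1)$.

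We first improve the bound on $V_3$. Follow the $2n$ peers that define $\Pi$ at time $0$ and the at most $n$ newcomers, counting a departed peer as complete. Let $S$ be their total number of downloads. A peer downloads at most once as a club member, so Lemma 3(a) gives $\E S\le3nC_1(2+K)$. With $n$ held fixed, $\Pi$ rises by at most $S/(2nk)$. A decrease in $n$ cannot raise $\Pi$, and an increase raises it by at most $\Delta n/n\le2\epsilon$. For $2\beta\epsilon\le1$ we obtain
\begin{equation}\label{eq:dV3}
\Delta V_3\le1+\frac{\beta S}{2nk}.
\end{equation}
The right side is bounded, and its mean is at most $2$ by \eqref{eq:k}. This is the only place where $k$ must be large. Thus $\E Z\le5$ in \eqref{eq:template}, and it suffices to show that
\begin{equation}\label{eq:enough}
R\cdot\Prob(\text{good stop})\ge\E\Lambda_1+6.
\end{equation}

We also record how to verify condition (i) of Lemma 4. Suppose that $Y\ge n$, that the sheltered peers lack piece $1$, and that at least $\rho Y$ of them are present before $\sigma$, where $\rho\le1$. By \eqref{eq:contact} and local rarest first, a holder that is present before $\tau$ uploads piece $1$ to a sheltered peer within one time unit with probability at least $q=c_2\rho y$.

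Let $\pi$ be the probability in (i). By Lemma 3(b), for each $j=0,\dots,\ell-1$, the probability is at least $c_1-\pi$ that $t+j<\tau$ and that the holder is present at $t+j$ without having made such an upload since $t$. An upload in the following time unit implies the event in (i), and these possibilities are disjoint for different $j$. Hence $\pi\ge q\ell(c_1-\pi)$, so
\begin{equation}\label{eq:condi}
\pi\ge\frac{c_1q\ell}{1+q\ell}\ge p(\rho).
\end{equation}

Each subcase below assumes that the preceding ones do not apply.

\head{Case 3.1:} $W_1\ge\zeta n$.

Take $T=\ell$, and add a good stop when ripe peers have made $c_1c_2\ell\zeta n/4$ downloads. Fix an initial holder and $j\in\{0,\dots,\ell-1\}$. By Lemma 3(b) and \eqref{eq:contact}, with probability at least $c_1c_2/2$, either $\sigma\le T$ or this holder uploads to a club member during $(j,j+1]$. Club members are ripe. Applying \eqref{eq:reverse} to the $W_1\ell$ choices gives $\Prob(\sigma\le T)\ge c_1c_2/4$.

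A good stop therefore has probability at least $\pi_*$. By \eqref{eq:dV2}, the added stop has a reward proportional to $\ell$, and $\ell\ge c_1/(2\epsilon)$. Thus \eqref{eq:enough} holds for small $\epsilon$.

\head{Case 3.2:} $Y<n$.

Take $T=\ell$, and add a good stop when the number of arrivals reaches $\lambda T/2$. Here
\[
\frac{c_1n}{8H^2}\le\lambda T<\eta n.
\]
Thus $\lambda T$ is large and the added stop precedes the bad stop. A good stop has probability at least $1/2$.

At least $n$ of the $2n$ peers that define $\Pi$ are club members. In deriving \eqref{eq:dV3}, we may replace one of them by each newcomer, which subtracts $\beta(k-1)a/(2nk)$ from the bound. The added stop therefore has reward at least $\beta\lambda T/(8n)\ge\beta c_1/(64H^2)$. Now \eqref{eq:beta} gives \eqref{eq:enough}.

\head{Case 3.3:} At least $\eta Y$ young peers are not ripe.

Let $\mathcal U$ be the set of young peers that are not ripe at time $0$. Take $T=(G_2+2)\ell$. Add a good stop when $W_1$ has grown by the factor $p_2^4G_2/2$. Add a bad stop when half of the members of $\mathcal U$ have each downloaded $h/2$ pieces. They make these downloads while young, so Lemma 3(a) and Markov's inequality bound the probability of this stop by $4C_1(1+K)/h\le\pi_*/2$.

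Call a peer sheltered if it lacks more than $h/2$ pieces, including piece $1$. Before $\sigma$, there are at least
\[
\eta Y/2-K\zeta n\ge\eta Y/4
\]
such peers. By \eqref{eq:condi}, condition (i) holds with $p_2$. A sheltered peer that receives piece $1$ remains young until it leaves, and it needs at least $h/2$ more downloads. By Lemma 3(a) and \eqref{eq:h}, it is present at $\tau$ with probability at least $1/2$. This gives (ii).

By Lemma 4, $\E\Lambda_1\le\bar\Lambda(p_2^2)$ and a good stop has probability at least $p_2^4/2-\pi_*\ge p_2^4/4$. Now \eqref{eq:G} gives \eqref{eq:enough}.

\head{Case 3.4:} Some group of ripe young peers has at least $(1-2\eta)Y$ members.

This group lacks piece $1$, because $W_1<\zeta n\le\zeta Y$. Since it is not the club, it also lacks a piece $l\ne1$. Call the peers with its profile sheltered, and take $T=(G_1+2)\ell$. Add one good stop when $W_1$ has grown by the factor $p_1^4G_1/2$, and another when ripe peers have made $\eta Y$ downloads.

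Before $\sigma$, at least $(1-3\eta)Y\ge Y/2$ peers are sheltered, so (i) holds with $p_1$. An outsider holding $l$ is an initial young peer outside the group, a member of the group that has downloaded, a newcomer, or the seed. There are at most $2\eta Y+\eta Y+\eta n+1\le5\eta yN$ of these. Also $y\le\epsilon\le\eta$ and $T\le c_1/(\eta y)$. Lemma 3(c) therefore gives (ii).

By Lemma 4, $\E\Lambda_1\le\bar\Lambda(p_1^2)$ and a good stop has probability at least $p_1^4/4\ge\pi_*$. The two added stops have rewards at least $\log(p_1^4G_1/2)$ and $\theta\eta/(2\sqrt{h+1})$. Now \eqref{eq:G} and \eqref{eq:theta} give \eqref{eq:enough}.

\head{Case 3.5:} None of the preceding subcases applies.

More than $(1-\eta)Y$ young peers are ripe, and each of them differs in profile from at least $\eta Y$ of the others. There are thus at least $\eta Y^2/4$ ordered pairs $(u,v)$ of ripe young peers in which $u$ is useful to $v$. Consequently, at least $\eta Y/8$ of these peers $v$ each have at least $\eta Y/8$ such partners $u$.

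Take $T=\ell$, and add a good stop when ripe peers have made $q_1\eta Y/16$ downloads. Before $\sigma$, each such $v$ has at least $\eta Y/16$ partners whose profiles are unchanged. By \eqref{eq:contact}, the probability that $v$ downloads by time $T$ or that $\sigma\le T$ is at least
\[
1-(1-c_2\eta y/16)^\ell\ge q_1.
\]
Then \eqref{eq:reverse} gives $\Prob(\sigma\le T)\ge q_1/2$, so a good stop has probability at least $\pi_*$. The added stop has reward at least $\theta q_1\eta/(32\sqrt{h+1})$. Now \eqref{eq:theta} gives \eqref{eq:enough}.

\head{Completion of the proof.} Cases 0--3 establish \eqref{eq:goal}. Since $e^x\le1+x+x^2e^{|x|}$, there is a constant $s>0$ with $\E e^{s\Delta V}\le1-s/2$ whenever $V\ge V_0$. When $V<V_0$, inequality \eqref{eq:crude} still holds and $V_4$ is bounded, so $\E e^{s\Delta V}$ is bounded if $s$ is small.

Let $t_j$ be the start of epoch $j$, and put $U_j=e^{sV(t_j)}$. For a constant $C_4$ we have
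\[
\E[U_{j+1}\mid\text{history at }t_j]\le(1-s/2)U_j+C_4\mathbf 1\{V(t_j)<V_0\}.
\]
Summing up to any stopping index $j_*$ gives
\begin{equation}\label{eq:sum}
\frac s2\,\E\sum_{j<j_*}U_j\le U_0+C_4\,\E\,\#\{j<j_*:V(t_j)<V_0\}.
\end{equation}

Let $j_*$ be the first index with $t_j>t$. Epochs that start with $V<V_0$ have length $1$, so the count on the right is at most $t+1$. Since $U_j\ge1$, this also shows that the epochs do not accumulate in finite time.

Each horizon is $O(1+\sqrt L)$. During an epoch, either the population stays below $2N$, or $T=1$ and it is at most $N+a$ with $a$ Poisson of mean $\lambda$. Since $V\ge(\theta/H)\sqrt L$, the choice $b=s\theta/(4H)$ gives
\[
\E\Big[\int_{t_j}^{t_{j+1}}\exp\Big(b\sqrt{N(u)/\lambda}\Big)\,du\ \Big|\ \text{history at }t_j\Big]\le C_5U_j,
\]
with $C_5$ independent of $\lambda\ge\lambda_0$. Combining this with \eqref{eq:sum} proves \eqref{eq:main} with $B=2C_4C_5/s$.

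Finally, fix $\lambda$. An epoch that starts with $V<V_0$ has a bounded initial population. As in Section \ref{sec:greet}, the network empties during that epoch with probability bounded away from zero. Let $j_*$ be the first index such that the network has been empty by time $t_{j_*}$. The right side of \eqref{eq:sum} is then finite, and the last display gives $\E t_{j_*}<\infty$. The network is therefore stable. \hfill$\blacksquare$
\end{document}
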